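# Matching Pursuits With Nearly Optimal Choice Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching pursuit with optimality factor $\alpha$ may select any dictionary vector whose correlation with the residue is at least $\alpha$ times the largest one. For signals of finite $\ell^1$ norm in the dictionary, $n$ vectors can achieve an error $O(n^{-1/2})$, but always selecting the best vector has worst case exponent $0.182\ldots$ We show that, for small $\alpha$, nearly all of this loss is avoided by changing only the choice among admissible vectors. An explicit rule, which uses the largest correlation and the coefficients already computed, gives an error $O(n^{-1/(2+4\alpha)})$ in every dictionary. Conversely, for each $\alpha$ we construct a dictionary and a combination of two of its vectors for which we bound the error from below, for all admissible sequences of choices. The best exponent that can be guaranteed is thereby found to be $\frac12-\alpha+O(\alpha^2\log\frac1\alpha)$ as $\alpha\to0$. For finite dictionaries and Gaussian white noise of known variance, the same rule, with a logarithmically small factor, satisfies the $\ell^1$ oracle inequality of the Lasso up to a constant.

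## 1 Introduction

A first draft is seldom the shortest way to say something. A word that looked right when it was written may become too strong once the rest of the sentence is in place. A writer who never goes back must add a qualification, and later qualify the qualification. Greedy signal expansions have a similar weakness. Each coefficient is computed before the following waveforms are known, and many new waveforms may be spent to compensate for it.

The matching pursuit of Mallat and Zhang [10] expands a signal by repeatedly subtracting the orthogonal projection of the residue on one vector of a dictionary. It solves no linear system, it produces a single series, and it conserves energy. It can also be slow. For signals of finite $\ell^1$ norm, the best $n$-term error is $O(n^{-1/2})$, whereas the worst case exponent of a pursuit that selects the most correlated vector is $0.182\ldots$ [6] [14]. The standard remedies change the update of the residue, by orthogonalization, relaxation or rescaling [1] [3] [12].

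The definition in [10] has another ingredient. The selected vector need only be optimal up to a factor $\alpha$, and a choice function decides among the vectors that qualify. This freedom was introduced to allow an approximate search. It has mostly been analyzed as a source of error, by supposing that the choice is the worst possible. We ask instead how fast a matching pursuit converges when the choice is made well. Section 2 states this problem.

Section 3 introduces a rule that favors vectors whose accumulated coefficient has become too large. The update, the inner product coefficients and the energy conservation are those of [10], and the rule needs no prior information on the signal. With an exact search, it has exponent at least $1/(2+4\alpha)$ on signals of finite $\ell^1$ norm, in any dictionary. A pursuit that is allowed to be less greedy thus has a better guarantee. An approximate search changes the constant but not the exponent.

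Section 4 proves that no rule does substantially better for small $\alpha$, even if it knows the sparsest expansion of the signal and can examine all future iterations. The two results determine the best exponent to first order in $\alpha$. Section 5 applies the rule to the extraction of coherent structures from Gaussian white noise, with a finite dictionary.

### Notations

The space $\mathbf H$ is a real or complex Hilbert space. A dictionary is a family $(g_\gamma)_{\gamma\in\Gamma}$ of unit vectors, called atoms. We write
$$\|r\|_*=\sup_{\gamma\in\Gamma}|\langle r,g_\gamma\rangle| .$$
The $\ell^1$ norm $\|f\|_1$ is the infimum of all $B$ such that $f$ is a limit of finite sums $\sum a_\gamma g_\gamma$ with $\sum|a_\gamma|\le B$. Hence $\|f\|\le\|f\|_1$ and $|\langle r,f\rangle|\le\|f\|_1\|r\|_*$.

For $0<\theta<1$, we denote by $|f|_\theta$ the smallest constant such that
$$|\langle r,f\rangle|\le |f|_\theta\,\|r\|^{1-\theta}\|r\|_*^{\theta}\qquad\text{for all } r\in\mathbf H. \tag{1}$$
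Taking $r=f$ shows that $\|f\|\le|f|_\theta$. If $\inf_h(\|f-h\|+\lambda\|h\|_1)\le B\lambda^\theta$ for all $\lambda>0$, then the choice $\lambda=\|r\|_*/\|r\|$ gives $|f|_\theta\le B$. Condition (1) thus covers the interpolation spaces used in [1].

## 2 Choices in a Matching Pursuit

Let $R^0f=f$ and $c_n(\gamma)=\langle R^nf,g_\gamma\rangle$. We call $\alpha$-pursuit of $f$ any sequence of indexes and residues such that
$$|c_n(\gamma_n)|\ge\alpha\|R^nf\|_*,\qquad R^{n+1}f=R^nf-c_n(\gamma_n)\,g_{\gamma_n}. \tag{2}$$
Whatever the choices,
$$\|R^{n+1}f\|^2=\|R^nf\|^2-|c_n(\gamma_n)|^2. \tag{3}$$
The list of pairs $(c_n(\gamma_n),\gamma_n)$ is the structure book. By an argument of Jones [5], the residues tend to zero when $\alpha>0$ and $f$ is in the closed span of the dictionary [10].

Suppose that $\|f\|_1<\infty$. For $\alpha=1$, DeVore and Temlyakov [3] proved the rate $n^{-1/6}$. Sil'nichenko [14] raised the exponent to $0.182\ldots$, and Klusowski and Siegel [6] proved that this value is sharp. They also report guarantees whose exponent approaches $0.305\ldots$ when the inner products are multiplied by a small shrinkage factor.

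For $\alpha<1$, algorithm (2) is known as the weak greedy algorithm. Temlyakov [16] proved that every $\alpha$-pursuit has exponent at least $\alpha/(4+2\alpha)$, and recent extensions are given in [15]. Livshitz and Temlyakov [9] constructed examples in which one particular $\alpha$-pursuit has exponent $O(\alpha)$. The worst choice therefore has an exponent that vanishes with $\alpha$.

We study the best choice. For $0<\alpha<1$, let $\rho(\alpha)$ be the supremum of all $s$ such that, for every dictionary and every $f$ with $\|f\|_1<\infty$, at least one $\alpha$-pursuit satisfies $\|R^nf\|=O(n^{-s})$. Orthonormal bases show that $\rho(\alpha)\le1/2$.

In [10], the choice is formally a function of the set of admissible indexes. The rule of the next section also uses the values of the inner products and the structure book. The lower bound on the error in section 4 covers all rules, of either kind.

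## 3 Corrective Matching Pursuit

Let $S_n=\{\gamma_0,\dots,\gamma_{n-1}\}$ and let $m_n$ be its number of elements. An atom may be selected several times. Its accumulated coefficient $x_n(\gamma)$ is the sum of the $c_j(\gamma_j)$ over all $j<n$ with $\gamma_j=\gamma$. Thus
$$R^nf=f-\sum_{\gamma\in S_n}x_n(\gamma)\,g_\gamma. \tag{4}$$

We fix a preference factor $0<\kappa\le1$. With $c=c_n(\gamma)$ and $x=x_n(\gamma)$, the priority of an index is
$$\pi_n(\gamma)=\begin{cases}\max\big(|c|,\ \min(|c|/\kappa,\ 2|x|)\big)&\text{if }\operatorname{Re}(c\bar x)<0,\\[2pt] |c|&\text{otherwise.}\end{cases} \tag{5}$$
An inner product that opposes the accumulated coefficient is thus multiplied by $1/\kappa$. This bonus is capped at $2|x|$, because a small coefficient leaves little to correct.

We suppose that a search procedure returns an index $\tilde\gamma_n$ with
$$|c_n(\tilde\gamma_n)|\ge\beta\|R^nf\|_*,$$
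for a fixed $0<\beta\le1$. The search is exact if $\beta=1$.

**Corrective rule.** *Select an index $\gamma_n$ of largest priority in $S_n\cup\{\tilde\gamma_n\}$, and update the residue as in (2).*

Let $s_n=\pi_n(\gamma_n)$. Since $|c|\le\pi_n(\gamma)\le|c|/\kappa$,
$$\beta\|R^nf\|_*\le s_n\le|c_n(\gamma_n)|/\kappa. \tag{6}$$
The result is therefore an $\alpha$-pursuit with $\alpha=\kappa\beta$. The only additional work is to maintain the $m_n$ inner products indexed by $S_n$, using
$$c_{n+1}(\gamma)=c_n(\gamma)-c_n(\gamma_n)\langle g_{\gamma_n},g_\gamma\rangle,$$
and to compare their priorities.

**Theorem 1** *Let $k_n=\max(\kappa^2n,\,m_n)$. For any dictionary, any $f$ with $\|f\|_1<\infty$ and any $n\ge1$, the corrective pursuit satisfies*
$$\|R^nf\|\le\frac{8\|f\|_1}{\beta}\;k_n^{-1/(2+4\kappa)}. \tag{7}$$
*For any $0<\theta<1/(1+2\kappa)$ and any $f$ with $|f|_\theta<\infty$, it satisfies*
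$$\|R^nf\|\le\frac{8\,\beta^{-\theta}\,|f|_\theta}{1-\theta(1+2\kappa)}\;k_n^{-\theta/2}. \tag{8}$$

The proof is in Appendix A. The exponent in (7) exceeds the sharp exponent of the usual pursuit as soon as $\kappa\le0.85$. It is $1/3$ for $\kappa=1/4$ and $5/12$ for $\kappa=1/10$. It does not depend on $\beta$, so the search over a Gabor dictionary can be limited to the grid of [10, Theorem 2] at the cost of a constant.

If the number $n\ge3$ of iterations is known in advance, we can set $\kappa=1/\log n$. Since $1\le k_n\le n$, we have $k_n^\kappa\le e$, and (7) gives
$$\|R^nf\|\le\frac{22\|f\|_1}{\beta}\min\Big(\frac{\log n}{\sqrt n},\ \frac1{\sqrt{m_n}}\Big).$$
As a function of the number of distinct atoms, this is the bound known for the orthogonal greedy algorithm [3], up to a constant.

The rate $n^{-\theta/2}$ in (8) cannot be improved by any method that applies to all dictionaries. In an orthonormal basis, the signal with coefficients $k^{-(1+\theta)/2}$ has $|f|_\theta<\infty$, and its best $n$-term error has order $n^{-\theta/2}$. Livshits [7] proved that the usual pursuit is optimal on part of this scale of spaces. Theorem 1 reaches every $\theta<1$, with a fixed optimality factor that depends on $\theta$.

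The proof rests on a cost that is defined for each threshold $t>0$. Let
$$Z_n(t)=\frac{\|R^nf\|^2}{t}+\sum_{\gamma\in S_n}\max\Big(|x_n(\gamma)|,\frac t2\Big),\qquad D_n(t)=\frac{\operatorname{Re}\langle R^nf,f\rangle}{t}.$$
Below the current priority $s_n$, an iteration does not increase this cost. Above it, the cost grows slowly when $t$ decreases.

**Lemma 1** *If $t\le s_n$, then $Z_{n+1}(t)\le Z_n(t)$. If $t>s_n$, then*
$$\frac{\|R^nf\|^2}{t}\le D_n(t)+\kappa Z_n(t)+\frac{m_nt}{2}, \tag{9}$$
*and, except for finitely many values of $t$,*
$$-(1+\kappa)\,t\,Z_n'(t)\le D_n(t)+\kappa Z_n(t). \tag{10}$$

*Proof:* Let $t\le s_n$, $c=c_n(\gamma_n)$ and $x=x_n(\gamma_n)$. By (3), the first term of $Z_n$ decreases by $|c|^2/t$. If $|c|\ge t$, the sum increases by at most $|c|\le|c|^2/t$, whether or not $\gamma_n\in S_n$. If $|c|<t$, then (5) forces $\operatorname{Re}(c\bar x)<0$ and $2|x|\ge t$. Hence
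$$|x+c|\le\sqrt{|x|^2+|c|^2}\le|x|+\frac{|c|^2}{2|x|}\le|x|+\frac{|c|^2}t,$$
and the sum again increases by at most $|c|^2/t$.

Now let $t>s_n$ and $\gamma\in S_n$, with $c=c_n(\gamma)$ and $x=x_n(\gamma)$. We have $|c|\le\pi_n(\gamma)<t$. If $|x|<t/2$, then $-\operatorname{Re}(c\bar x)\le t^2/2$. If $|x|\ge t/2$, then either $\operatorname{Re}(c\bar x)\ge0$ or (5) gives $|c|<\kappa t$. In both cases $-\operatorname{Re}(c\bar x)\le\kappa t|x|$.

Let $\ell$ be the number of $\gamma\in S_n$ with $|x_n(\gamma)|<t/2$, and let $b$ be the sum that appears in $Z_n(t)$. The inner product of (4) with $R^nf$ gives
$$\frac{\|R^nf\|^2}t-\frac{\ell t}2\le D_n(t)+\kappa b.$$
This implies (9). When $t$ is not one of the values $2|x_n(\gamma)|$, the left side equals $-tZ_n'(t)$. Adding the inequality $-\kappa tZ_n'(t)\le\kappa\|R^nf\|^2/t$ gives (10). $\square$

The idea of returning to earlier atoms is not new. It appears in Wolfe's away steps [17], in the backward steps of Zhao and Yu [18], and in the self-projected and blended pursuits [13] [2]. The closest earlier construction is the recursive greedy algorithm of Livshits [8], which revisits selected atoms and yields expansions whose rate is optimal in the power scale. To our knowledge, these works do not give such a rate under both constraints in (2), with a fixed factor $\alpha$.

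Comparing the energy of the residue with the $\ell^1$ norm of the coefficients is the method of DeVore and Temlyakov [3], whose exponent $1/6$ is recovered for $\kappa=1$. The additional difficulty here is that the size of a correction is imposed by the projection, so it can overshoot the coefficient it corrects. The cap in (5) and the floor $t/2$ in $Z_n$ handle this. The derivative of the floor cancels exactly the contribution of the coefficients that are too small to be corrected.

## 4 Limit of All Choice Rules

One may hope that a more elaborate rule reaches the exponent $1/2$ with a fixed $\alpha$. The lower bounds of [6] and [9] do not exclude this, because they follow one prescribed sequence of atoms. The next theorem controls all admissible sequences at once. It also covers the back-projection of [10], which replaces the partial sum by the orthogonal projection of $f$ on the span $\mathbf V_n$ of $g_{\gamma_0},\dots,g_{\gamma_{n-1}}$.

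**Theorem 2** *Let $0<\alpha\le1$ and $\alpha'=\alpha\,(\alpha/12)^{2\alpha}$. There exist a complete countable dictionary in a Hilbert space, and a linear combination $f$ of two atoms, such that every $\alpha$-pursuit of $f$ satisfies, for all $n\ge0$,*
$$\|R^nf\|\ge\operatorname{dist}(f,\mathbf V_n)\ge\tfrac14\,(n+1)^{-1/(2+4\alpha')}. \tag{11}$$

The proof is in Appendix B. The signal has a second expansion over a Riesz basis, with slowly decaying coefficients. The Gram matrix is designed so that atoms which are admissible at the same time are orthogonal, and hence the order of their selection has no effect. An atom that has been selected stays below the admissible level forever, and so do the two atoms that represent $f$.

We borrow two ideas from the constructions in [6] and [9]. The first is to keep earlier atoms negatively correlated with the residue. The second is to hide $f$ in the span of two atoms.

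For $\alpha<\beta<1$, a search with factor $\beta$ always exists. We apply Theorem 1 with $\kappa=\alpha/\beta$ and let $\beta$ tend to 1. Together with Theorem 2, this gives our main conclusion.

**Corollary 1** *For $0<\alpha<1$,*
$$\frac1{2+4\alpha}\le\rho(\alpha)\le\frac1{2+4\alpha\,(\alpha/12)^{2\alpha}}<\frac12 .$$
*In particular, $\rho(\alpha)=\frac12-\alpha+O\big(\alpha^2\log\frac1\alpha\big)$ as $\alpha\to0$.*

For small $\alpha$, the same algorithm (2) thus has three different behaviors. Its worst case exponent is of order $\alpha$ with the worst choice, $0.182\ldots$ with the greediest choice, and $\frac12-\alpha+o(\alpha)$ with the best choice.

## 5 Extraction of Coherent Structures From Noise

Mallat and Zhang remove noise by stopping the pursuit when the residue no longer correlates with the dictionary better than a noise would. We prove a risk bound for a version of this procedure, in which the priority $s_n$ is compared with a fixed threshold. No incoherence of the dictionary is required.

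**Theorem 3** *Consider a dictionary of $Q\ge2$ atoms in $\mathbf R^N$. Let $y=f+W$, where $f$ is deterministic and $W$ is a Gaussian white noise of variance $\varepsilon^2>0$ per sample. Set*
$$t=44\,\varepsilon\sqrt{8\log(2Q)},\qquad \kappa=\frac1{\max\big(1,\log(\|y\|^2/t^2)\big)}.$$
*Apply the corrective pursuit to $y$, stop at the first $n$ such that $s_n<t$, and let $\hat f=y-R^ny$. With probability at least $1-Q^{-2}$,*
$$\|f-\hat f\|^2+t^2\max(\kappa^2n,\,m_n)\le C\Big[\min_{h}\Big(\|f-h\|^2+\frac t\beta\|h\|_1\Big)+t^2\Big], \tag{12}$$
*where $C$ is an absolute constant.*

The proof is in Appendix C, and the numerical constants are not optimized. Inequality (12) bounds the error, the number of retained atoms and the number of iterations. Its right side is that of the $\ell^1$ oracle inequality for the Lasso [11]. Related bounds for orthogonal and relaxed greedy algorithms are proved in [1].

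If $\|f\|_1\le B$ and the search is exact, the squared error is $O(B\varepsilon\sqrt{\log Q}+\varepsilon^2\log Q)$. For $\varepsilon\sqrt{\log Q}\le B\le\varepsilon\sqrt Q$, this is already the minimax order for an orthonormal basis [4]. The procedure does not need to know $B$.

## 6 Conclusion

The slow worst case convergence of a matching pursuit comes mostly from the choice of the atoms. One can keep the projections, the energy conservation and a fixed positive optimality factor, and obtain any exponent below $1/2$ for signals of finite $\ell^1$ norm. The remaining loss in the exponent is $\alpha$ to first order, and no choice rule avoids it for all dictionaries.

We have not determined $\rho(\alpha)$ exactly for a fixed $\alpha$, and the two bounds of Corollary 1 are close only when $\alpha$ is small. The dictionary of Theorem 2 is built for the purpose, so better rates may hold for particular time-frequency dictionaries.

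## Appendix A: Proof of Theorem 1

We may suppose that $f\ne0$. We index the pursuit by a threshold. For $t>0$, let $n(t)$ be the first $n$ with $s_n<t$. It is finite, because by (3) and (6) each earlier iteration removes an energy of at least $\kappa^2t^2$. Since $s_0\le\|f\|$, we have $n(t)=0$ for $t>\|f\|$. Define
$$a(t)=\|R^{n(t)}f\|^2,\qquad Z(t)=Z_{n(t)}(t),\qquad D(t)=D_{n(t)}(t),\qquad M(t)=\int_t^\infty\frac{2a(s)}{s^3}\,ds .$$

The function $n(t)$ is nonincreasing and left continuous, with finitely many jumps on each interval $[t_1,\infty)$, $t_1>0$. At a jump $t$, the iterations $j$ with $n(t+)\le j<n(t)$ satisfy $s_j\ge t$. Lemma 1 then gives $Z(t)\le Z(t+)$, so all jumps of $Z$ are upward. Between the jumps, $Z$ is piecewise smooth and satisfies (10). A lower bound on the derivative of such a function can be integrated across its jumps.

The same reasoning applies to
$$\kappa^2n+\|R^nf\|^2/t^2\qquad\text{and}\qquad m_n+\|R^nf\|^2/t^2 .$$
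Neither increases in an iteration with $s_n\ge t$. Indeed $|c_n(\gamma_n)|\ge\kappa t$, and $|c_n(\gamma_n)|=s_n\ge t$ if $\gamma_n\notin S_n$. Evaluated at $n=n(t)$, both quantities have upward jumps, have derivative $-2a(t)/t^3$ elsewhere, and vanish at infinity. Hence
$$k_{n(t)}+\frac{a(t)}{t^2}\le M(t). \tag{13}$$

We write $p=\kappa/(1+\kappa)$.

**Lemma 2** *Suppose that $B\ge\|f\|$, that $0<t\le B$, and that $D(s)\le B$ for all $s\ge t$. Then*
$$M(t)\le8\,(B/t)^{1+p}.$$

*Proof:* The rule is homogeneous, so we may take $B=1$. Let $U=1+\kappa Z$. By (10), $-sU'(s)\le pU(s)$ for almost all $s\ge t$. Hence $s^pU(s)$ is nondecreasing on $[t,\infty)$. For $s>1$, we have $U(s)=1+\kappa\|f\|^2/s\le2$. Therefore $U(s)\le2s^{-p}$ on $[t,1]$.

By (9) and (13),
$$\frac{a(s)}{s^2}\le\frac{U(s)}s+\frac12\Big(M(s)-\frac{a(s)}{s^2}\Big).$$
Since $-sM'(s)=2a(s)/s^2$, we obtain almost everywhere on $[t,1]$
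$$-sM'(s)\le\tfrac83s^{-1-p}+\tfrac23M(s),\qquad\text{that is,}\qquad\big(s^{2/3}M(s)\big)'\ge-\tfrac83s^{-4/3-p}.$$
As $M(1)=\|f\|^2\le1$, integration gives
$$t^{2/3}M(t)\le1+8\,(t^{-1/3-p}-1)\le8\,t^{-1/3-p}.\qquad\square$$

The proofs of Lemma 1, of (13) and of Lemma 2 do not involve the search. They only use that $\pi_j(\gamma_j)\ge\pi_j(\gamma)$ for all $\gamma\in S_j$ and $j\le n(t)$. This remark is needed in Appendix C.

**Lemma 3** *Suppose that $\|f\|\le1$ and $M(t)\le At^{-\mu}$ for $0<t\le1$, with $A\ge1$ and $0<\mu<2$. Then for $n\ge1$,*
$$\|R^nf\|\le A^{1/\mu}\,k_n^{1/2-1/\mu}.$$

*Proof:* If $k_n\le A$, the right side is at least 1. Otherwise, let $(A/k_n)^{1/\mu}<t\le1$. By (13), $k_{n(t)}<k_n$, so $n(t)<n$. Thus $\|R^nf\|^2\le a(t)\le At^{2-\mu}$. We conclude by letting $t$ decrease to $(A/k_n)^{1/\mu}$. $\square$

To prove (7), normalize $f$ so that $\|f\|_1/\beta=1$. By (6), $\|R^{n(t)}f\|_*\le t/\beta$, and hence $D(t)\le1$ for all $t$. Lemma 2 allows us to apply Lemma 3 with $A=8$ and $\mu=1+p$. This gives (7), because
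$$\frac1{1+p}-\frac12=\frac1{2+4\kappa}.$$

To prove (8), normalize $f$ so that $\beta^{-\theta}|f|_\theta=1$, which implies $\|f\|\le1$. Set
$$\nu=\frac{1+\theta}2,\qquad\delta=1-\nu(1+p)=\frac{1-\theta(1+2\kappa)}{2(1+\kappa)}\in(0,1).$$
By (1), (6) and the inequality $a(t)\le tZ(t)$,
$$D(t)\le a(t)^{1-\nu}\,t^{\theta-1}\le\big(Z(t)/t\big)^{1-\nu}.$$
The function $V(t)=(t^pZ(t))^\nu$ has upward jumps and $V(1+)\le1$. By (10),
$$V'(t)=\nu\,t^{p\nu-1}Z^{\nu-1}\,(pZ+tZ')\ge-\frac{\nu}{1+\kappa}\,t^{p\nu-1}Z^{\nu-1}D\ge-t^{-1-\delta}.$$
For $t\le1$, it follows that $V(t)\le1+(t^{-\delta}-1)/\delta\le t^{-\delta}/\delta$. Hence $a(t)\le tZ(t)\le\delta^{-1/\nu}t^{2-1/\nu}$, and
$$M(t)\le1+2\nu\,\delta^{-1/\nu}(t^{-1/\nu}-1)\le2\,\delta^{-1/\nu}t^{-1/\nu}.$$
Lemma 3 with $\mu=1/\nu$ gives $\|R^nf\|\le(2/\delta)\,k_n^{-\theta/2}$, which implies (8). $\square$

## Appendix B: Proof of Theorem 2

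Let
$$\eta=\frac{\alpha'}{1+2\alpha'},\qquad L=\lfloor(12/\alpha)^2\rfloor .$$
Then $0<\eta<\alpha$, $\eta\le1/3$ and $\sqrt L\ge\max(12,\,11/\alpha)$. Moreover,
$$\frac{\eta L^\eta}{1-2\eta}=\alpha'L^\eta<\alpha'(12/\alpha)^{2\alpha}=\alpha. \tag{14}$$

For integers $i,k\ge1$, define
$$q_k=k^{\eta-1},\qquad A_k=\sum_{j\ge k}q_j^2,$$
$$\phi_i(k)=\min\Big(1,\max\Big(0,\frac kL-i\Big)\Big),\qquad \Phi_k=\sum_{i\ge1}q_i\phi_i(k).$$
Comparison with integrals gives $kq_k^2\le A_k\le4kq_k^2$. It also gives $A_k\sim k^{2\eta-1}/(1-2\eta)$ and $\Phi_k\sim(k/L)^\eta/\eta$ as $k\to\infty$. By (14), $A_k/\Phi_k<\alpha q_k$ for all large $k$. We can therefore fix $B\ge2$ so large that
$$u_k:=\frac{A_k}{B+\Phi_k}<\alpha q_k\qquad\text{for all }k\ge1. \tag{15}$$

The sequence $u_k$ decreases to zero. We claim that
$$\Phi_{k+1}-\Phi_k\le\frac{B+\Phi_{k+1}}k,\qquad u_k-u_{k+1}\le\frac{2u_k}k. \tag{16}$$
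If $k<L$, then $\Phi_{k+1}=0$ and the first inequality is clear. Otherwise let $j=\lfloor k/L\rfloor$. Then $\Phi_{k+1}-\Phi_k=q_j/L$, whereas
$$B+\Phi_{k+1}\ge2+(j-1)q_j\ge(j+1)q_j\ge kq_j/L .$$
The second inequality follows from
$$\frac{u_{k+1}}{u_k}=\Big(1-\frac{q_k^2}{A_k}\Big)\Big(1-\frac{\Phi_{k+1}-\Phi_k}{B+\Phi_{k+1}}\Big)\ge1-\frac2k .$$

**The Gram matrix.** Let $G$ be the real symmetric matrix with zero diagonal such that, for $i<k$,
$$q_k\,G(i,k)=u_{k+1}\phi_i(k+1)-u_k\phi_i(k). \tag{17}$$
For $i<k$ we write $G(i,k)=G^+(i,k)-G^-(i,k)$, where
$$G^+(i,k)=\frac{u_{k+1}\big(\phi_i(k+1)-\phi_i(k)\big)}{q_k},\qquad G^-(i,k)=\frac{(u_k-u_{k+1})\,\phi_i(k)}{q_k}.$$
By (15) and (16),
$$0\le G^+(i,k)\le\frac\alpha L\,\mathbf 1_{\{Li\le k<L(i+1)\}},\qquad 0\le G^-(i,k)\le\frac{2\alpha}k\,\mathbf 1_{\{k>Li\}}. \tag{18}$$
In particular $G(i,k)=0$ for $i<k<Li$. The series obtained by summing (17) over $k>i$ converges absolutely and telescopes. Since $\phi_i(i+1)=0$,
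$$\sum_{k>i}q_k\,G(i,k)=0. \tag{19}$$
From (16) we also get
$$\sum_{i<k}q_iG^+(i,k)\le\frac{A_{k+1}}{kq_k}\le4q_k,\qquad\sum_{i<k}q_iG^-(i,k)\le\frac{2A_k}{kq_k}\le8q_k. \tag{20}$$

We bound the norm of $G$ on $\ell^2$ with Schur's test. From (18), and the inequality $\lfloor i/L\rfloor\ge i/(2L)$ for $i\ge L$,
$$\sum_{k>i}\frac{|G(i,k)|}{\sqrt k}\le\frac{(1+4)\,\alpha}{\sqrt{Li}},\qquad\sum_{j<i}\frac{|G(j,i)|}{\sqrt j}\le\frac{(\sqrt2+4)\,\alpha}{\sqrt{Li}}.$$
Hence $\|G\|\le11\alpha/\sqrt L\le11/12$.

Let $g_k$ be the image of the $k$-th canonical vector of $\ell^2$ by $(I+G)^{1/2}$. These unit vectors form a Riesz basis with Gram matrix $I+G$, and
$$\Big\|\sum_k z_kg_k\Big\|^2\ge\frac1{12}\sum_k|z_k|^2. \tag{21}$$

**The signal.** Let $f=\sum_kq_kg_k$. By (17), (19) and the identity $u_k\Phi_k=A_k-Bu_k$,
$$q_k\langle g_k,f\rangle=q_k^2+u_{k+1}\Phi_{k+1}-u_k\Phi_k=B\,(u_k-u_{k+1}). \tag{22}$$
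Summing over $k$ gives $\|f\|^2=Bu_1<B^2$. We adjoin to $\ell^2$ a unit vector $e$ orthogonal to it, and define two unit vectors
$$d_\pm=\frac fB\pm\sqrt{1-\frac{\|f\|^2}{B^2}}\;e .$$
The dictionary consists of $d_+$, $d_-$ and the $g_k$. It is complete, and $f=\frac B2(d_++d_-)$.

**The admissible atoms.** We prove by induction that every residue of every $\alpha$-pursuit has the form
$$r=\sum_{k\in K}q_kg_k,\qquad\text{where $K$ contains all integers }k\ge Lj,\quad j=\min K. \tag{23}$$
This holds for $r=f$. Suppose that it holds for $r$. There are four kinds of atoms.

1. *The atoms $g_i$ with $i<j$.* The inner product $\langle r,g_i\rangle$ is the difference of $\sum_{k\in K}q_kG^+(i,k)$ and $\sum_{k\in K}q_kG^-(i,k)$. Both sums lie in $[0,u_j]$, because $u_k$ decreases and $\phi_i(k)$ increases within $[0,1]$. Hence $|\langle r,g_i\rangle|\le u_j<\alpha q_j$.

2. *The atoms $g_i$ with $j\le i<Lj$.* If $k\in K$ and $k<i$, then $i<Lk$, so $G(k,i)=0$. Every $k>i$ with $G(i,k)\neq0$ satisfies $k\ge Li\ge Lj$ and thus belongs to $K$. By (19), these terms sum to zero. Hence $\langle r,g_i\rangle=q_i$ if $i\in K$, and $\langle r,g_i\rangle=0$ otherwise.

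3. *The atoms $g_i$ with $i\ge Lj$.* We have $i\in K$, and the terms $k>i$ again sum to zero. By (20), $-7q_i\le\langle r,g_i\rangle\le5q_i$. Since $q_i\le L^{\eta-1}q_j\le q_j/\sqrt L\le\alpha q_j/11$, we get $|\langle r,g_i\rangle|<\alpha q_j$.

4. *The atoms $d_\pm$.* By (22), $0\le\langle r,d_\pm\rangle=\sum_{k\in K}(u_k-u_{k+1})\le u_j<\alpha q_j$.

The second case with $i=j$ gives $\|r\|_*\ge q_j$. An admissible atom must therefore be some $g_i$ with $i\in K$ and $i<Lj$, and its inner product is exactly $q_i$. The iteration removes $i$ from $K$. Since $\min K$ cannot decrease, (23) is preserved.

After $n$ iterations, the pursuit has thus selected $n$ distinct atoms $g_k$ and nothing else. As $q_k$ decreases, (21) implies
$$\operatorname{dist}(f,\mathbf V_n)^2\ge\frac{A_{n+1}}{12}\ge\frac{(n+1)^{2\eta-1}}{12}.$$
Since $\frac12-\eta=1/(2+4\alpha')$, this proves (11). $\square$

## Appendix C: Proof of Theorem 3

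Let $\sigma=\varepsilon\sqrt{8\log(2Q)}$, so that $t=44\sigma$. Fix a vector $h$ that achieves the minimum in (12). It does not depend on the noise.

For a set $S$ of $m$ indexes, let $P_S$ be the orthogonal projector on the span of $f$, $h$ and the atoms indexed by $S$. Its rank is at most $m+2$. A chi-square variable $X$ with $d$ degrees of freedom satisfies $\mathbb E\,e^{X/4}=2^{d/2}$. Hence
$$\mathbb P\big(\|P_SW\|^2>\sigma^2(m+1)\big)\le2^{m+1}(2Q)^{-2(m+1)}.$$
There are at most $Q^m$ sets of size $m$. Summing over $m\ge0$ shows that, with probability at least $1-Q^{-2}$,
$$\|P_SW\|^2\le\sigma^2(|S|+1)\qquad\text{for all }S. \tag{24}$$
We work on this event.

Let $n$ be the stopping index and $S=\{\gamma_0,\dots,\gamma_n\}$. Set
$$\tilde y=P_Sy=f+P_SW,\qquad\omega=\|P_SW\| .$$
If we decompose $\tilde y$ along the same indexes, its residues are $P_SR^jy$ for $j\le n$. The inner products and priorities of the indexes in $S$ are unchanged. By the remark after Lemma 2, we may apply (13) and Lemma 2 to $\tilde y$ at all thresholds $s\ge t$. From now on $a$, $D$ and $M$ refer to $\tilde y$.

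Let $B=\sup_{s\ge t}D(s)$. We claim that
$$tM(t)\le22\,B. \tag{25}$$
If $t>\|\tilde y\|$, then $tM(t)=\|\tilde y\|^2/t=D(t)$ and (25) holds. Otherwise, letting $s$ decrease to $\|\tilde y\|$ in the identity $D(s)=\|\tilde y\|^2/s$ shows that $B\ge\|\tilde y\|\ge t$. Lemma 2 then gives $M(t)^{1/(1+p)}\le8B/t$. Moreover $M(t)\le\|y\|^2/t^2\le e^{1/\kappa}$, so that $M(t)^{p/(1+p)}\le e$. The product of these two bounds gives (25).

For $s\ge t$, let $j=n(s)$ and $r=P_SR^jy$. Since $P_Sh=h$, inequality (6) for the original pursuit gives
$$|\langle r,h\rangle|=|\langle R^jy,h\rangle|\le s\|h\|_1/\beta .$$
By (13), $\|r\|/s\le\sqrt{M(s)}\le\sqrt{M(t)}$. Writing $\tilde y=h+(f-h)+P_SW$, we obtain
$$B\le\frac{\|h\|_1}\beta+\big(\|f-h\|+\omega\big)\sqrt{M(t)}. \tag{26}$$

Set $E=t\sqrt{M(t)}$. By (24) and (13),
$$\omega\le\sigma\sqrt{m_n+2}\le\frac E{44}+2\sigma .$$
Inserting this bound and (26) in (25) yields
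$$E^2\le\frac{22\,t\|h\|_1}\beta+22\big(\|f-h\|+2\sigma\big)E+\frac{E^2}2,$$
and therefore
$$E^2\le\frac{88\,t\|h\|_1}\beta+44^2\big(\|f-h\|+2\sigma\big)^2 .$$

Finally, $f-\hat f=P_SR^ny-P_SW$. By (13), $\|f-\hat f\|\le E+\omega$ and $t^2k_n\le E^2$. These bounds prove (12). $\square$
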